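# Counting Parametric Global Minimum Cuts by Hilbert Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger bounded the number of cuts that become minimum when edge costs are nonnegative combinations of nonnegative criteria, or polynomials in one variable with positive coefficients. He suggested that the count is governed by the number of degrees of freedom. We ask what a degree of freedom is for an *arbitrary* family of nonnegative, connected edge weightings of an $n$-vertex graph, and what each one costs.

If the products of $s$ edge costs span a space of dimension $H(s)$, we show that at most $O(n^2)\cdot H(O(n\log^2 n))$ cuts become minimum. Moreover, $O(\log n)\cdot H(O(n\log^2 n))$ members of the family approximate the small cuts of all the others, up to scaling and to any fixed accuracy.

For polynomial costs of degree $D$ in a fixed number $d$ of variables, with coefficients of either sign, it follows that $\tilde O((nD)^d n^{\lfloor 2\alpha\rfloor})$ cuts come within a fixed factor $\alpha$ of minimum. For $3d\le D\le 2^{\sqrt n}$ this is tight up to logarithmic factors unless $2\alpha$ is an integer. In that case, which includes exact minimum cuts, a further gap of a factor $n$ remains. For a fixed number $k$ of linear criteria of arbitrary sign, we get $\tilde O(n^{k+1})$ minimum cuts.

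**Keywords:** Minimum cuts, Parametric optimization, Random contraction, Polynomial method

## 1. INTRODUCTION

In a parametric minimum cut problem the edge costs of a graph depend on parameters, and we want to know how many cuts are minimum for at least one setting. Following Karger [Kar16], we call such a cut *minimish*. A cut is *$\alpha$-minimish* if at some setting its cost is at most $\alpha$ times the minimum.

Throughout, the graph has $n\ge3$ vertices and $m$ edges. A *weighting* assigns nonnegative costs to the edges so that the edges of positive cost connect the graph. Parameter settings that do not give a weighting are ignored. A single weighting has at most $\binom n2$ min-cuts [DKL76].

For costs $\sum_{i=1}^k\mu_ic_i(e)$, Mulmuley [Mul99] gave a polynomial bound when $k=2$, and Aissi et al. [AMMQ15] proved that there are $O(m^kn^2\log^{k-1}n)$ minimish cuts. Karger [Kar16] improved this to $O(n^{k+1})$ when all $\mu_i$ and $c_i(e)$ are nonnegative. He also proved a bound of $O(Dn^3)$ for polynomials of degree $D$ in one variable with positive coefficients. Beideman et al. [BCX20] extended his method to Pareto-optimal cuts. See [NRTW25] for a survey.

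Karger's two bounds both charge a factor $n$ per degree of freedom, and he proposed that this, rather than linearity, is what matters. He left open the cases of negative criteria and of several nonlinear parameters. To apply the bounds above to polynomials in $d\ge2$ variables, one must make every monomial a separate criterion, which puts $\binom{D+d}{d}$ in the exponent.

We ask a question that does not mention parameters at all. *Given an arbitrary set of weightings, how many of its members can differ from one another in their small cuts, and what property of the set controls this number?*

### 1.1 Results

Let $\mathcal W$ be any nonempty set of weightings. Each edge cost $c(e)$ is a function on $\mathcal W$. Let $H(s)$ be the dimension of the space spanned by all products of exactly $s$ of these functions, with repetition allowed. This is the *Hilbert function* of $\mathcal W$. We regard $\mathcal W$ as having $d$ degrees of freedom when $H(s)$ grows like $s^d$.

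In asymptotic statements $d,k,r,\alpha,\epsilon$ are fixed, and $\tilde O$ hides powers of $\log n$.

We first show that every family has at most $O(n^2)\cdot H(O(n\log^2n))$ minimish cuts. For $k$ linear criteria of arbitrary sign this is $\tilde O(n^{k+1})$. It improves the $\tilde O(m^kn^2)$ bound of Aissi et al. and removes Karger's sign restriction at a polylogarithmic price. For polynomials of degree $D$ in $d$ variables it is $\tilde O(D^dn^{d+2})$.

We then answer the question above. Say that two weightings *differ* if, for some cut, the ratio of the min-cut value to the cost of that cut changes by more than $\epsilon$ between them. At most $O(\log n)\cdot H(O(n\log^2n))$ members of $\mathcal W$ can pairwise differ.

For polynomial costs we obtain the following worst-case bounds. The upper bounds allow coefficients of either sign. The lower bounds use positive coefficients and assume $3d\le D\le2^{\sqrt n}$ and $\epsilon\le1/2$.

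| Quantity | Upper bound | Lower bound |
|---|---|---|
| Weightings that pairwise differ | $\tilde O((nD)^d)$ | $\Omega((nD)^d)$ |
| Shortest list containing a $(1+\epsilon)$-minimum cut for every setting | $\tilde O((nD)^d)$ | $\Omega((nD)^d)$ |
| $\alpha$-minimish cuts, $\alpha\ge1$ | $\tilde O((nD)^dn^{\lfloor2\alpha\rfloor})$ | $\Omega((nD)^dn^{\lceil2\alpha\rceil-1})$ |

Thus each variable costs a factor of $nD$, up to logarithms. The last row leaves a single factor of $n$ open when $2\alpha$ is an integer. We also give extensions to multiway cuts, matroids and algebraic varieties. Our results are counting bounds, and we do not give enumeration algorithms of matching speed.

### 1.2 Method

Like Karger, we fix the randomness of the Contraction Algorithm and bound the number of outputs it can produce as the costs vary. His count works because the edge order is an interleaving of a few fixed orders. That structure disappears when coefficients can be negative.

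We count by linear algebra instead. The algorithm contracts the forest that maximizes a product of randomly scaled edge costs. We raise each such product to a polylogarithmic power and sum over the forests that define a given cut. This attaches to each cut a polynomial of degree $\tilde O(n)$ in the edge costs. When a cut wins by a small margin, its polynomial exceeds all the others combined. So the polynomials of the winning cuts are linearly independent, and the Hilbert function bounds their number.

The closest model for this step is the bound of Rónyai, Babai and Ganapathy [RBG01] on zero patterns, which also rests on the independence of products. Our use of exponential scores follows [Kar16, Section 6]. The union bound in Section 3 is the one from Karger's sampling theorem [Kar99], and the switches in Section 4 are adapted from [Kar16, Section 3].

## 2. THE ANALYSIS

We write $c(S)$ for the cost of a cut or partition $S$, and $\lambda(c)$ for the min-cut value. Merging parallel edges cannot increase $H$, so we may assume $m\le n^2$. The function $H$ is nondecreasing, because multiplication by the positive function $\sum_ec(e)$ is injective. Arguments of $H$ are rounded up.

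**THEOREM 2.1.** *There is an absolute constant $C$ such that every set of weightings has at most $3\binom n2H(Cn\log^2n)$ minimish cuts.*

**COROLLARY 2.2.** *Over the parameter settings that give weightings, there are*

1. *$O(n^{k+1}\log^{2k-2}n)$ minimish cuts if the costs are linear forms in $k$ real parameters, and*
2. *$O(D^dn^{d+2}\log^{2d}n)$ minimish cuts if the costs are real polynomials of degree at most $D$ in $d$ real parameters, where $D\ge1$.*

PROOF. In the first case a product of $s$ costs is a form of degree $s$, so $H(s)\le\binom{s+k-1}{k-1}$. In the second it has degree at most $sD$, so $H(s)\le\binom{sD+d}{d}$. □

### 2.1 The Contraction Algorithm

Give each edge an independent exponential variable $z_e$ of mean 1, its *clock*. Under a weighting $c$, the *score* of $e$ is $z_e/c(e)$, or $\infty$ if $c(e)=0$. We think of the score as the time at which the edge arrives.

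The Contraction Algorithm contracts edges in order of arrival, skipping loops, until $r$ vertices remain. It outputs the resulting partition into $r$ parts. For $r=2$, any given min-cut is output with probability at least $\binom n2^{-1}$ [KS96].

This is Kruskal's algorithm stopped early. Almost surely, therefore, the contracted edges form the unique forest $F$ with $n-r$ edges that maximizes $\prod_{e\in F}c(e)/z_e$.

### 2.2 Proof Outline

Choose, for each minimish cut, one weighting under which it is minimum. Run the algorithm on all these weightings with the *same* clocks. We will show two things.

- Under its own weighting, each minimish cut is output with a small margin to spare with probability at least $\frac13\binom n2^{-1}$.
- Whatever the clocks are, at most $H(Cn\log^2n)$ distinct cuts are output with that margin.

Taking expectations gives Theorem 2.1.

### 2.3 A Special Case

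With positive coefficients no margin is needed, and the role of the dimension is easy to see.

**PROPOSITION 2.3.** *Suppose the costs are polynomials in $t\in\mathbb R^d_{\ge0}$ with nonnegative coefficients, whose exponent vectors lie in a set $A$. Let $A'$ be the set of sums of $n-2$ elements of $A$, with repetition allowed. Then there are at most $\binom n2|A'|$ minimish cuts.*

PROOF. Split each edge into parallel edges, one per monomial, each with its own clock. For fixed clocks, the product belonging to a forest $F$ with $n-2$ edges is a single monomial $\gamma_Ft^{a(F)}$ with $a(F)\in A'$. For each exponent in $A'$ that occurs, list one forest with the largest coefficient $\gamma_F$. This list does not depend on $t$, and it contains every forest that is the unique maximizer for some $t$. So each minimish cut is defined by a listed forest with probability at least $\binom n2^{-1}$, while the list has at most $|A'|$ entries. □

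Taking $A$ to be the $k$ unit vectors gives Karger's $O(n^{k+1})$ bound. Taking $A=\{0,\dots,D\}$ gives his $O(Dn^3)$ bound, with $a(F)$ playing the role of his potential function. In general we get $O(D^dn^{d+2})$.

The point of this proof is that distinct winners have distinct monomials, and distinct monomials are linearly independent. We now obtain independence without monomials.

### 2.4 Bounding the Number of Distinguishable Outcomes

**LEMMA 2.4.** *Let $(g_F)_{F\in\Omega}$ be finitely many nonnegative functions on $\mathcal W$ that lie in a space of dimension $h$. Suppose that $c_1,\dots,c_K\in\mathcal W$ and disjoint sets $\Omega_1,\dots,\Omega_K\subseteq\Omega$ satisfy*
$$\sum_{F\in\Omega_i}g_F(c_i)>\frac12\sum_{F\in\Omega}g_F(c_i)\qquad\text{for all }i.$$
*Then $K\le h$.*

PROOF. Let $G_j=\sum_{F\in\Omega_j}g_F$. In each row of the nonnegative matrix $(G_j(c_i))_{i,j}$, the diagonal entry exceeds the sum of the other entries. A strictly diagonally dominant matrix is nonsingular, so $G_1,\dots,G_K$ are linearly independent. □

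We will apply the next lemma to more than one graph. So consider any graph with $m$ edges, nonnegative costs $c$ and fixed positive clocks. The *rank* of an edge set is the size of its largest forest. Let $q\ge1$ be at most the rank of the positive-cost edges. The *threshold* $\tau$ for $q$ is the first time at which the edges that have arrived have rank at least $q$.

For $\delta>0$, call a forest with $q$ edges *$\delta$-greedy* if

- (a) each of its edges has score at most $(1+\delta)\tau$, and
- (b) it connects the endpoints of every edge of score less than $\tau/(1+\delta)$.

For a positive integer $p$ and a forest $F$ with $q$ edges, put
$$g_F(c)=\prod_{e\in F}\bigl(c(e)/z_e\bigr)^p .$$
For fixed clocks this is a constant times a product of $pq$ edge costs.

**LEMMA 2.5.** *If $(1+\delta)^p>2m^2$, then the $\delta$-greedy forests account for more than half of $\sum_Fg_F(c)$, where the sum is over all forests with $q$ edges.*

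PROOF. The sum is positive by the choice of $q$. Call $(e,f)$ an *improvement* of $F$ if $e\in F$, $f\notin F$, the set $F-e+f$ is a forest, and the score of $e$ exceeds $1+\delta$ times the score of $f$. In that case $g_F(c)\le(1+\delta)^{-p}g_{F-e+f}(c)$. For a fixed pair $(e,f)$, the map $F\mapsto F-e+f$ is injective. So the forests that have an improvement account for at most a fraction $m^2(1+\delta)^{-p}<1/2$ of the sum.

It remains to show that a forest violating (a) or (b) has an improvement.

Suppose $e\in F$ has score above $(1+\delta)\tau$. The edges of score at most $\tau$ have rank at least $q$, so one of them, $f$, extends $F-e$ to a larger forest. Then $(e,f)$ is an improvement.

Suppose instead that $f$ has score below $\tau/(1+\delta)$ and $F$ does not connect its endpoints. The edges of score below $\tau$ have rank less than $q$, so some $e\in F$ has score at least $\tau$. Again $(e,f)$ is an improvement. □

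### 2.5 The General Case

We prove a statement that uses the analysis of the Contraction Algorithm only as a black box. It is the counterpart of [Kar16, Theorem 4.1] for arbitrary families.

**THEOREM 2.6.** *Let $2\le r<n$ and $N\ge3$. Consider the partitions into $r$ parts that the Contraction Algorithm outputs with probability at least $1/N$ under some weighting in $\mathcal W$. Their number is at most $3N\cdot H(Cn\log n\log N)$, where $C$ is an absolute constant.*

PROOF. Let $\delta=1/\ln N$, and let $p=O(\log n\log N)$ be the least integer with $(1+\delta)^p>2m^2$. Fix one such partition $P$ and a weighting $c=c_P$ that witnesses it.

Let $T$ be the first time at which the edges that have arrived inside the parts connect every part. Let $Y$ be the least score of an edge crossing $P$. Then $Y$ is exponential with rate $c(P)$ and is independent of $T$. Up to a null event, the algorithm outputs $P$ exactly when $Y>T$. Hence $\mathbb E[\exp(-c(P)T)]\ge1/N$.

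Say that $P$ *wins* if $Y>(1+\delta)T$. By Jensen's inequality,
$$\Pr[P\text{ wins}]=\mathbb E\bigl[\exp(-c(P)T)^{1+\delta}\bigr]\ge N^{-1-\delta}>\frac1{3N}.$$

Now fix the clocks and suppose that $P$ wins. The threshold for $q=n-r$ is at most $T$. By (a), no $\delta$-greedy forest for $c_P$ contains an edge crossing $P$. Such a forest has exactly $r$ components, so its components are the parts of $P$.

Let $\Omega_P$ be the set of forests whose components are the parts of $P$. These sets are disjoint. By Lemma 2.5, the pairs $(c_P,\Omega_P)$ for the winning partitions satisfy the hypothesis of Lemma 2.4. So at most $H(pq)$ partitions win, whatever the clocks are. Taking expectations finishes the proof. □

Theorem 2.1 is the case $r=2$ and $N=\binom n2$.

## 3. ALL SMALL CUTS AT ONCE

The *tightness* of a cut $S$ under $c$ is $\lambda(c)/c(S)$. It equals 1 for min-cuts and is at least $1/\alpha$ exactly for $\alpha$-minimum cuts. Define
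$$\operatorname{dist}(c,c')=\max_S\left|\frac{\lambda(c)}{c(S)}-\frac{\lambda(c')}{c'(S)}\right| .$$
Weightings at small distance give nearly the same values to all small cuts, after scaling. They may disagree greatly on large cuts.

**THEOREM 3.1.** *For each $0<\epsilon<1$ there is a constant $C$ such that, for every set $\mathcal W$ of weightings, any subset with pairwise distances greater than $\epsilon$ has at most $C\log n\cdot H(Cn\log^2n)$ members.*

To prove this we run logarithmically many copies of the Contraction Algorithm side by side. We stop them according to the *total* number of contractions, so that the outcome is a single forest of known size. From that forest we read off the approximate tightness of every cut.

### 3.1 Running Many Copies

Let $\eta=\epsilon/12$, and fix $\delta>0$ with
$$4\delta<\exp(-1/\eta)\,\bigl(1-\exp(-\eta)\bigr).\tag{1}$$
In particular $\delta<1/4$. Let $L=\lceil20\delta^{-3}\ln n\rceil$, and let $\Gamma$ be the disjoint union of $L$ copies of the graph. The copies have the same costs and independent clocks. For $1\le 2^i\le L(n-1)$, put
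$$q_i=L(n-1)-2^i+1 .$$
There are $O(\log n)$ such indices $i$.

For a weighting $c$ and a cut $S$, let $\sigma_S(x)$ be the fraction of copies in which no edge crossing $S$ has arrived by time $x$.

**LEMMA 3.2.** *Fix a weighting $c$ and let $\lambda=\lambda(c)$. With probability at least $1/2$, both of the following hold.*

- *(A) For every cut $S$ and every $x\ge1/(2\lambda)$, we have $|\sigma_S(x)-\exp(-c(S)x)|\le\delta$.*
- *(B) For some $i$, the threshold $\tau$ for $q_i$ in $\Gamma$ satisfies $1/\lambda<\tau\le6/\lambda$.*

PROOF. Let $S$ have cost $\beta\lambda$. Its first arrival times in the $L$ copies are independent exponentials of rate $\beta\lambda$.

If $\beta\le4/\delta$, we use the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]. It says that the empirical distribution function of $L$ independent samples is uniformly within $\delta$ of the true one, except with probability at most $2\exp(-2\delta^2L)$.

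If $\beta>4/\delta$, then $\exp(-\beta/2)\le\delta$. So (A) holds for $S$ unless more than $\delta L$ copies have no crossing edge by time $1/(2\lambda)$. This has probability at most $2^L\exp(-\beta\delta L/2)\le\exp(-\beta\delta L/4)$.

In both cases (A) fails for $S$ with probability at most $2\exp(-\beta\delta^3L/2)\le2n^{-10\beta}$. For each integer $j\ge1$, at most $n^{2j}$ cuts have cost at most $j\lambda$ [KS96]. Grouping cuts by $\lfloor\beta\rfloor$, we see that (A) fails with probability at most
$$\sum_{j\ge1}2n^{2j+2-10j}<\frac14 .$$

For (B), let $X(x)$ be $L(n-1)$ minus the rank of the edges that have arrived by time $x$. A copy with $j$ components contributes $j-1$ to $X$. If $j\ge2$, the edges between its components have total cost at least $j\lambda/2$. By memorylessness, $X$ therefore drops by one at rate at least $\lambda X/2$, and so
$$\mathbb E\bigl[X(6/\lambda)\mid X(1/\lambda)\bigr]\le\exp(-5/2)\,X(1/\lambda).$$
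By Markov's inequality, $X(6/\lambda)\le X(1/\lambda)/2$ except with probability at most $2\exp(-5/2)<1/4$.

Suppose this inequality and (A) both hold. Applying (A) to a min-cut shows that some copy is still disconnected at time $1/\lambda$, so $X(1/\lambda)\ge1$. Choose $i$ with $2^i\le X(1/\lambda)<2^{i+1}$. Then $X(6/\lambda)\le2^i-1$. The rank is thus less than $q_i$ at time $1/\lambda$ and at least $q_i$ at time $6/\lambda$. □

### 3.2 Reading Cut Values from a Forest

**LEMMA 3.3.** *Fix the clocks. Suppose that $c$ and $c'$ both satisfy (A), and both satisfy (B) with the same $i$. If some forest of $\Gamma$ with $q_i$ edges is $\delta$-greedy for both, then $\operatorname{dist}(c,c')\le\epsilon$.*

PROOF. Let $F$ be the forest, and let $\tau,\tau'$ be the two thresholds. Let $a(S)$ be the fraction of copies in which no edge of $F$ crosses $S$.

Consider one copy under $c$. If the first edge across $S$ arrives after $(1+\delta)\tau$, then $F$ does not cross $S$ there, by (a). If it arrives before $\tau/(1+\delta)$, then $F$ does cross $S$ there, by (b). Since $\tau/(1+\delta)>1/(2\lambda(c))$, property (A) gives
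$$\exp\bigl(-(1+\delta)c(S)\tau\bigr)-\delta\le a(S)\le\exp\bigl(-c(S)\tau/(1+\delta)\bigr)+\delta .$$
For $y\ge0$ we have $0\le\exp(-y)-\exp(-(1+\delta)y)\le\delta y\exp(-y)\le\delta$. Hence $a(S)$ is within $2\delta$ of $\exp(-c(S)\tau)$. The same holds for $c'$. Writing $u(S)=c(S)\tau$ and $u'(S)=c'(S)\tau'$, we get
$$|\exp(-u(S))-\exp(-u'(S))|\le4\delta\qquad\text{for all }S.\tag{2}$$

By (B), the functions $u$ and $u'$ each have minimum value in $[1,6]$. We claim that $|1/u(S)-1/u'(S)|\le\eta$ for all $S$. If not, suppose by symmetry that $u(S)<u'(S)$. Then $u(S)<1/\eta$ and $u'(S)-u(S)>\eta$. So the left side of (2) exceeds $\exp(-1/\eta)(1-\exp(-\eta))$, contradicting (1).

It follows that the maxima $b$ of $1/u$ and $b'$ of $1/u'$ also differ by at most $\eta$, and both are at least $1/6$. The two tightnesses of $S$ are $1/(bu(S))$ and $1/(b'u'(S))$. As the latter is at most 1, they differ by at most
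$$\frac{|1/u(S)-1/u'(S)|}{b}+\frac{|b-b'|}{b}\le12\eta=\epsilon .\qquad\square$$

### 3.3 Counting

PROOF OF THEOREM 3.1. Take $K$ weightings at pairwise distance greater than $\epsilon$. By Lemma 3.2, there is a choice of clocks for which at least $K/2$ of them satisfy (A) and (B). Among those, $\Omega(K/\log n)$ share the same index $i$.

By Lemma 3.3, their sets of $\delta$-greedy forests with $q_i$ edges are disjoint. The graph $\Gamma$ has at most $Ln^2$ edges, so Lemma 2.5 applies with $p=O(\log n)$. Since the copies share their costs, each $g_F$ is a constant times a product of $pq_i=O(n\log^2n)$ edge costs of the original graph. By Lemma 2.4, at most $H(pq_i)$ weightings share the index $i$. □

**COROLLARY 3.4.** *Fix $\alpha\ge1$ and $\epsilon>0$, and let $\mathcal W$ be any set of weightings.*

1. *There are at most $O(n^{\lfloor2\alpha\rfloor}\log n)\cdot H(O(n\log^2n))$ cuts that are $\alpha$-minimish.*
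2. *Some list of $O(\log n)\cdot H(O(n\log^2n))$ cuts contains a $(1+\epsilon)$-minimum cut for every member of $\mathcal W$.*

PROOF. For a small constant $\epsilon'>0$, choose a maximal set of *representatives* at pairwise distance greater than $\epsilon'$. Theorem 3.1 bounds their number, and every weighting in $\mathcal W$ is within distance $\epsilon'$ of one of them.

An $\alpha$-minimish cut is therefore $\alpha'$-minimum for some representative, where $1/\alpha'=1/\alpha-\epsilon'$. Choose $\epsilon'$ so small that $\lfloor2\alpha'\rfloor=\lfloor2\alpha\rfloor$. A single weighting has $O(n^{\lfloor2\alpha'\rfloor})$ cuts that are $\alpha'$-minimum [Kar00]. This proves the first claim.

For the second, take $\epsilon'=\epsilon/(1+\epsilon)$ and list one min-cut of each representative. □

With $H(s)\le\binom{sD+d}d$, Theorem 3.1 and Corollary 3.4 give the upper bounds in the table. For $k$ linear criteria of any sign, they give $\tilde O(n^{k-1+\lfloor2\alpha\rfloor})$ cuts that are $\alpha$-minimish. The bound in [Kar16] for nonnegative criteria is $O(n^{k-1+2\alpha})$.

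## 4. LOWER BOUNDS

We now show that the factor $nD$ per variable is necessary.

**THEOREM 4.1.** *Fix $d\ge1$ and $\alpha\ge1$. Let $n$ be sufficiently large, and let $3d\le D\le2^{\sqrt n}$. There is an $n$-vertex graph whose costs are polynomials of degree at most $D$ in $d$ positive variables, with positive coefficients, that has*
$$\Omega\bigl((nD)^dn^{\lceil2\alpha\rceil-1}\bigr)$$
*$\alpha$-minimish cuts. For $\alpha=1$ the family contains $\Omega((nD)^d)$ weightings at pairwise distance greater than $1/2$, no two of which share a $3/2$-minimum cut.*

We first obtain a factor $n$ per variable using degree 2 in each variable. We then superimpose many such families to gain a factor $D$ per variable.

### 4.1 Paths and Switches

Let $h=\lceil2\alpha\rceil-1$, so that $1\le h<2\alpha$, and let $\ell=\lfloor n/(h+d+1)\rfloor$. Join two vertices $a$ and $b$ by $h$ internally disjoint paths with $\ell$ edges each. Add *switches* $v_{ij}$ for $1\le i\le d$ and $1\le j\le\ell$. The remaining vertices, at least $\ell-1$ of them, are *labels*. Every switch and label is adjacent to just $a$ and $b$.

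Let $B$ be large. For a set $Z$ of labels and $u\in\mathbb R^d_{>0}$, assign costs as follows.

- Every path edge costs 1.
- The edge $av_{ij}$ costs $u_i/B^{2j-1}$, and the edge $bv_{ij}$ costs $B^{2j-1}/u_i$.
- A label in $Z$ has cost $B$ to $a$ and cost $1/B$ to $b$. For the other labels these costs are exchanged.

Consider the points $u_i=B^{2x_i}$ with $x\in\{1,\dots,\ell\}^d$. At such a point, every switch and label has one *heavy* edge of cost at least $B$ and one *light* edge of cost at most $1/B$. The heavy edge of $v_{ij}$ goes to $a$ exactly when $j\le x_i$. So the heavy edges determine both $x$ and $Z$.

Multiply all costs by $u_1\cdots u_d$, and call the resulting cost vector $w^Z(u)$. Each of its entries is a monomial with a positive coefficient and with degree 0, 1 or 2 in each variable.

### 4.2 Raising the Degree

Let $J=\lfloor D/(3d)\rfloor$. Choose distinct label sets $Z(j)$ for $j\in\{0,\dots,J-1\}^d$. This is possible because $J^d\le2^{d\sqrt n}\le2^{\ell-1}$ for large $n$. For a large number $M$, define
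$$c_t=\sum_j\Bigl(\prod_{i=1}^dM^{2j_i-3j_i^2}\,t_i^{3j_i}\Bigr)\,w^{Z(j)}\bigl(t_1/M^{2j_1},\dots,t_d/M^{2j_d}\bigr).$$
The coefficients are positive, and the total degree is at most $3Jd\le D$. All path edges receive the same polynomial.

We use the *sample points* $t_i=M^{2j'_i}B^{2x_i}$, one for each pair $(j',x)$. There are $(J\ell)^d=\Omega((nD)^d)$ of them.

At a sample point, consider an entry of $w^{Z(j)}$ that has degree $\nu_i$ in the $i$th variable. Writing $y_i=j_i-j_i'$, its contribution to $c_t$ carries $M$ to the power
$$\sum_i\bigl(3j_i'^2+2j_i'\bigr)+\sum_i\bigl(-3y_i^2+2(1-\nu_i)y_i\bigr).$$
Since $|1-\nu_i|\le1$, the second sum is zero for $j=j'$ and at most $-1$ otherwise. So the term $j=j'$ dominates every edge cost as $M\to\infty$.

Fix $B$ first and then take $M$ large. At each sample point, scale the costs so that path edges cost exactly 1. Then the edges that are heavy for $(Z(j'),x)$ cost at least $B/2$. The light edges have total cost $\xi\le2n/B$, which we can make as small as we like.

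### 4.3 The Small Cuts

Fix a sample point. A cut that crosses no heavy edge is determined by its restriction to the paths. Its cost is the number of path edges it crosses, plus $\xi$ if it separates $a$ from $b$.

Call such a cut *standard* if it crosses exactly one edge of each path. There are $\ell^h$ standard cuts, each of cost $h+\xi$. The side containing $a$ reveals $(j',x)$, so different sample points have no standard cut in common.

If $\alpha>1$, then $h\ge2$ and the union of the paths is 2-edge-connected. So the min-cut value is at least 2. For large $B$ we have $h+\xi\le2\alpha$, and every standard cut is $\alpha$-minimum.

If $\alpha=1$, then $h=1$. The standard cuts cost $1+\xi$, and all other cuts cost at least 2. For $\xi<1/3$, the standard cuts are min-cuts and are the only $3/2$-minimum cuts. At any other sample point they cross a heavy edge, so for large $B$ their tightness there is below $1/2$.

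In both cases there are at least $(J\ell)^d\ell^h$ cuts that are $\alpha$-minimish. This proves Theorem 4.1. □

## 5. PROBLEM GENERALIZATIONS

Theorem 2.6 turns a bound on the output probability of the Contraction Algorithm into a parametric count.

**COROLLARY 5.1.** *For fixed $r\ge2$, at most $O(n^r)\cdot H(O(n\log^2n))$ partitions are minimum $r$-way cuts for some member of $\mathcal W$.*

PROOF. We may assume $n>r$. Gupta, Harris, Lee and Li [GHLL22] show that a given minimum $r$-way cut survives contraction to a constant number of vertices, depending on $r$, with probability $\Omega(n^{-r})$. It then survives to $r$ vertices with constant probability [KS96]. Apply Theorem 2.6 with $N=O(n^r)$. □

The argument also works in a matroid. There the algorithm scans elements in order of score, greedily selects $q$ independent ones, and outputs the flat that they span.

**COROLLARY 5.2.** *Let $\mathcal W$ be a set of nonnegative cost vectors on a matroid with $m$ elements, such that the positive-cost elements always span. Let $q\ge1$ be less than the rank, and let $N\ge3$. At most $3N\cdot H(O(q\log m\log N))$ flats of rank $q$ are output with probability at least $1/N$ under some member of $\mathcal W$.*

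PROOF. Lemma 2.5 uses only the exchange property. It therefore holds with independent sets in place of forests, when (b) is read as spanning the element. In the proof of Theorem 2.6, let $T$ be the first time at which the elements that have arrived in the flat $P$ span it, and let $Y$ be the least score outside $P$. If $Y>(1+\delta)T$, then every $\delta$-greedy set is a basis of $P$. Distinct flats have disjoint sets of bases, and the rest is unchanged. □

Finally, the family need not come with a parametrization.

**COROLLARY 5.3.** *Suppose the members of $\mathcal W$, viewed as points of projective space, lie on an irreducible complex variety of fixed dimension $d$ and degree $\Delta$. Then for fixed $\alpha\ge1$ there are $\tilde O(\Delta\,n^{d+\lfloor2\alpha\rfloor})$ cuts that are $\alpha$-minimish.*

PROOF. The function $H(s)$ is at most the Hilbert function of the variety, which is at most $\Delta\binom{s+d}d$ by a theorem of Chardin [Cha89]. Apply Corollary 3.4. □

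## 6. DISCUSSION AND OPEN PROBLEMS

The main gap concerns exact minimum cuts. For polynomials of fixed degree $D\ge3d$, the worst case lies between $\Omega(n^{d+1})$ and $\tilde O(n^{d+2})$. Our two-path graph has $\Omega(n^{d+2})$ cuts arbitrarily close to minimum. But they all cross the light edges, and so they narrowly lose to cuts that isolate a piece of one path. An upper bound closer to $n^{d+1}$ would have to use exact minimality in a way that our argument does not.

Our lower bound needs nonlinear costs, since one variable drives both edges of a switch. It does not narrow Karger's gap between $\Omega(n^{k/2})$ and $O(n^{k+1})$ for nonnegative linear criteria.

Proposition 2.3 has no logarithmic factors. We do not know whether Theorem 2.1 holds with $H(O(n))$ in place of $H(O(n\log^2n))$. It would also be useful to find the representatives of Section 3 in time close to their number. Our proof bounds that number without locating them in the parameter space.

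Lastly, a small Hilbert function is sufficient for few minimish cuts but not necessary. Karger also treats one-parameter costs whose pairwise ratios are monotone, and such costs can be algebraically independent. We would like a single notion of degrees of freedom that covers these families as well.
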